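# Dynamic SFT without Voting: One Window, One Peak, a Short Proof

Claude

*Autonomous unpublished manuscript*

Cao and Song proposed a dynamic data structure that finds the $k$ largest coordinates of a structured vector $Uh$ from Fourier measurements and an oracle for exact coordinates. Their proof adapts the sparse Fourier transform of Hassanieh, Indyk, Katabi and Price. In this paper, we give a shorter proof of their main theorem. We split each bucket into logarithmically many narrow bins and decode only the loudest one. A single application of Markov's inequality then makes all bits of the index correct at once, so flat windows, multiway search and voting are no longer needed. The only outside results we use are the FFT and Strassen's algorithm.

## 1. Introduction

A sparse Fourier transform has two tasks: finding the large coordinates and estimating their values. Cao and Song [1] isolate the first task. Their signal has entries $x_j=\langle \mathrm{vec}(v_jv_j^\top),h\rangle$, so any one entry can be computed exactly. Their main theorem [1, Theorem D.1, stated informally as Theorem 4.1] gives a data structure that supports updates of the $v_j$ and sparse recovery for a query $h$.

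The difficult step is location. A noisy phase reveals one bit of an index only with constant probability. Following [2], the proof in [1] handles this with a $\log n$-ary search. That search needs fresh random shifts at every level, an equidistribution lemma, majority votes and a binomial tail bound. It also rests on an imported flat window and on collision, offset and noise events.

We remove this machinery with one observation. Suppressing leakage already costs a logarithmic factor in the number of samples. The same samples can make the window logarithmically narrower, and the resulting drop in noise pays for a union bound over all the bits.

We also justify two running times that the argument in [1] leaves open.

- The query analysis [1, Lemma B.6] charges one hashing per round, although the search performs many.
- The initialization lemma [1, Lemma B.1] states $O(nd^2\log n)$ time. Its proof reaches the theorem's $O(n(m+d^2))$ by asserting that the measurements can be computed in $O(nd^2)$ time.

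We prove both bounds in the form that the theorem states.

## 2. Related Work

**Discrete Fourier transform.** The closest works are [1, 2]. Random dilation of the spectrum goes back to [4], and subtracting known coordinates directly from the bins comes from [2]. Powers of the Dirichlet kernel serve as filters in [5]. Reading an index from phases at dyadic shifts is standard; see [6, Lemma 6.1]. Our contribution to location is to combine a two-scale window with peak selection. Later algorithms use fewer samples [7] or avoid dynamic range assumptions [8], but their decoding times exceed the bound required here.

**Compressed sensing.** Recovery in rounds of shrinking sparsity appears in [9]. Our outer loop is essentially that of Indyk, Price and Woodruff [10], who observe candidates exactly and remove them. Selecting heavy buckets before decoding them is used in adaptive recovery [11]. Storing a sketch of a matrix in order to find the large entries of later matrix-vector products is used in [12].

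**Fast convolution.** Our initialization computes a few short stretches of a long convolution. It uses the classical ideas of sectioning [13] and of rewriting a convolution in two variables [14].

## 3. Problem Formulation

### 3.1. Notations

Logarithms are binary. As in [1, Lemma A.2] and [2], $n$ is a power of two; other inputs can be padded with zero vectors. Indices lie in $\mathbb Z_n$, and $|u|_\circ$ is the distance from $u$ to the nearest multiple of $n$. Put $e(\theta)=\exp(-2\pi\mathbf i\theta)$, $\omega=e(1/n)$ and $F_{f,j}=\omega^{fj}$.

The vector $x_L$ agrees with $x$ on $L$ and is zero elsewhere, and $\overline L$ is the complement of $L$. Coordinates are ranked by magnitude, with ties broken by index. Exact complex arithmetic and elementary functions have unit cost.

### 3.2. Structured Fourier Measurement-based Data Structure

Let $V\in\mathbb R^{n\times d}$ have rows $v_j$, and let $U\in\mathbb R^{n\times d^2}$ have rows $U_j=\mathrm{vec}(v_jv_j^\top)$. For a query $h\in\mathbb R^{d^2}$, write $x=Uh$. To *verify* $j$ is to compute $x_j$ from $v_j$, which takes $O(d^2)$ time.

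**Definition 3.1.** *Let $\Phi=SF$, where $S$ selects rows. A data structure is Fourier measurement-based if its queries access $x$ in only two ways: by verification, and by multiplying $h$ with stored linear combinations of the rows of $\Phi U$. Neither $S$ nor the coefficients of these combinations may depend on $V$.*

The sequence of operations is independent of the random choices of the data structure. This is the for-each model of [1].

## 4. Our Result - A Simpler Data Structure

**Theorem 4.1 (Theorem D.1 of [1]).** *Let $1\le k\le n/2$ and $\epsilon,\delta\in(0,1)$, and put*
$$m:=\epsilon^{-1}k\log(n/\delta)\log(n/k).$$
*There is a randomized Fourier measurement-based data structure with $O(md^2+nd)$ space and the following operations.*

- *Init$(v_1,\dots,v_n)$ takes $O(n(m+d^2))$ time. It stores $V$ and $\Phi U$, where $\Phi$ has $O(m)$ rows.*
- *Update$(i,v_{\rm new})$ replaces $v_i$ by $v_{\rm new}$ in $O(md^2)$ time.*
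- *Query$(h)$ takes $O(\epsilon^{-1}k\log(n/\delta)\,d^2+k\log n\log(n/k))$ time. It returns a $k$-sparse $y$ such that, with probability at least $9/10$,*
$$\|y-Uh\|_2\le(1+\epsilon)\min_{k\text{-sparse }z}\|z-Uh\|_2+\delta\|Uh\|_2 .$$

The formula $m=k\log n\log(n/k)$ in [1] suppresses $\epsilon$ and $\delta$. The windows used there also have length $\epsilon^{-1}k\log(n/\delta)$, and we simply display this dependence. The success probability proved in [1, Lemma C.2] is $3/4$.

The informal version in [1] omits $\delta$ and adds an exact recovery statement. Section E treats both.

## 5. Technical Overview

### 5.1. Update

Filtering is linear, so we apply it to $\Phi U$ once and store the resulting table. An update changes each table row by a known multiple of one vector. A query pays only for the rows that it reads.

### 5.2. Find large index

After a random dilation, we cut $\mathbb Z_n$ into $B$ *cells* and place $q\ge\log n$ *bins* in each cell. Our window is a product of two factors. One makes leakage beyond a cell's width negligible. The other reduces the expected noise at a bin to about a $1/(qB)$ fraction of the tail energy.

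In each cell we make $q$ readings to find the loudest bin. We then make at most $q$ readings in that bin to obtain the bits of the index. The noise in all the readings that matter, *added together*, is an $O(1/B)$ fraction of the tail energy in expectation. When this sum is small, every decision is correct.

### 5.3. Query

After each round we verify the candidates and keep the best $k$ seen so far. A false candidate causes no error, and a true top-$k$ coordinate is never discarded. The analysis therefore only has to count the top-$k$ coordinates that are still missing.

## 6. Conclusion

With a two-scale window, frequency location reduces to one maximum followed by one comparison per bit. Correctness takes two lemmas (Section C) and two elementary estimates (Section A).

# Appendix

**Roadmap.** Section A defines the data structure. Section B bounds its costs, and Section C proves its correctness; the two can be read in either order. Section D deduces Theorem 4.1. Section E covers exact recovery, and Section F lists limitations.

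## A. Preliminaries

We use two classical facts. A Fourier transform of power-of-two length $N$ takes $O(N\log N)$ operations [15]. Two $2^\lambda\times2^\lambda$ matrices can be multiplied in $O(7^\lambda)$ operations [16].

### A.1. Parameters

Put $C_1=10^5$ and $C=1600C_1$. Let $\ell$, $q$ and $B_0$ be the least powers of two with
$$\ell\ge\log(n/\delta),\qquad q\ge\log n+5\sqrt\ell,\qquad B_0\ge Ck/\epsilon .$$
Then $q\le12\ell$ and $\eta:=2^{-\ell}\le\delta/n$. Define
$$k_r=k\cdot8^{-r}\cdot2^{1-2^r},$$
and let $R$ be the least $r$ with $k_r<1$. Thus $k_0=k$ and $R\le1+\log\log(2k)$.

Round $r\in\{0,\dots,R-1\}$ uses the following quantities. We omit the subscript $r$ when the round is clear.

| Symbol | Meaning |
|---|---|
| $B=B_0/2^r$ | number of cells |
| $W=n/B$ | width of a cell |
| $w=W/q$ | spacing of the bins |
| $p=\log W$ | number of bits to read |
| $M=16\ell B$ | length of the window |

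Since $8^r\le k$ for $r<R$, each $B$ is a power of two and $B\ge2$.

If $M_0>n$, we store only $V$ and answer a query exactly by verifying every coordinate. This takes $O(nd^2)=O(\epsilon^{-1}k\ell d^2)$ time, as required. **From now on assume $M_0\le n$.** Then $w$ is a positive integer, $qB\mid M\mid n$, and $\ell\le n/k$.

The *cells* are the sets $\{cW,\dots,cW+W-1\}$ for $0\le c<B$. The *bins* are the multiples of $w$ in $\mathbb Z_n$.

### A.2. Permutation Function

Each round independently draws a uniform odd $\sigma\in\mathbb Z_n$ and an independent uniform $a\in\mathbb Z_n$. The next estimate is [3, Lemma 3.6]; we include its proof.

**Lemma A.1.** *For $j\ne0$ and real $t>0$, we have $\Pr[|\sigma j|_\circ\le t]\le4t/n$.*

*Proof.* Let $2^c$ be the largest power of two dividing $j$. Then $\sigma j$ is uniform on the $n/2^{c+1}$ odd multiples of $2^c$. If $t<2^c$, none of them is within $t$ of zero. Otherwise at most $t/2^c+1\le2t/2^c$ of them are. ∎

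### A.3. Filter Function

Let $D_N(u)=\frac1N\sum_{t=0}^{N-1}\omega^{tu}$. Our window is
$$g(u):=D_{qB/2}(u)\,D_B(u)^\ell=\sum_{t=0}^{M-1}\gamma_t\,\omega^{tu}.$$
The expansion exists because $qB/2+\ell B<M$. The geometric series formula gives any value of $g$ in $O(1)$ time.

**Lemma A.2.** *The window satisfies:*

1. *$|g(u)|\ge1/2$ for $0\le u<w$;*
2. *$|g(u)|\le\min\{1,w/|u|_\circ\}$ for all $u$;*
3. *$|g(u)|\le\eta$ for $|u|_\circ\ge W$.*

*Proof.* We have $|D_N(u)|\le1$ and $|D_N(u)|\le1/(N|\sin(\pi u/n)|)\le n/(2N|u|_\circ)$. Applying this to the first factor gives (2). Applying it to the second gives (3).

For (1), write $g(u)=\mathbb E\,\omega^{uJ}$. Here $J$ is a sum of independent uniform variables, one on $\{0,\dots,qB/2-1\}$ and $\ell$ on $\{0,\dots,B-1\}$. Since $\ell\le q^2/25$,
$$\operatorname{Var}J\le\frac{(qB/2)^2+\ell B^2}{12}\le\frac{0.29}{12}\Big(\frac nw\Big)^2 .$$
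Hence, for $0\le u<w$,
$$|g(u)|\ge\mathbb E\cos\frac{2\pi u(J-\mathbb EJ)}n\ge1-\frac{2\pi^2w^2}{n^2}\operatorname{Var}J\ge1-\frac{0.29\,\pi^2}{6}>\frac12 .\qquad∎$$

### A.4. The Data Structure

For each round, each bin $b$ and each $0\le s\le p$, define
$$\psi_{b,s}(j)=g(\sigma j-b)\,\omega^{aj}\,e(\sigma j/2^s),\qquad A(b,s)=\sum_j\psi_{b,s}(j)\,U_j .$$
Expanding $g$ gives
$$A(b,s)=\sum_{t=0}^{M-1}\gamma_t\,\omega^{-tb}\,(FU)_{a+\sigma(n/2^s+t)}.\tag{1}$$
Let $S$ select all rows that occur in (1), over all rounds. Their number is at most
$$\sum_{r<R}(p_r+1)M_r\le16\ell B_0\sum_{r\ge0}2^{-r}\big(\log(n/k)+r+1\big)=O(m).$$
The table $A$ also has $O(m)$ rows, because $qB\le M$. **Init** draws the random parameters and stores them, the inverses $\sigma^{-1}$, and $V$, $\Phi U$ and $A$.

A query keeps a set $L$ of at most $k$ verified indices. A *reading* is the number
$$Z(b,s)=A(b,s)\,h-\sum_{j\in L:\ |\sigma j-b|_\circ<W}\psi_{b,s}(j)\,x_j .$$
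Readings are computed only when they are needed.

**Algorithm 1: Query$(h)$**

1. Set $L\leftarrow\emptyset$.
2. For each round $r=0,\dots,R-1$:
   - For each cell $\{cW,\dots,cW+W-1\}$:
     - Choose a bin $b$ in the cell that maximizes $|Z(b,0)|$, and set $\rho\leftarrow0$.
     - For $s=1,\dots,p$: put $z=e(\rho/2^s)Z(b,0)$. If $Z(b,s)$ is closer to $-z$ than to $z$, set $\rho\leftarrow\rho+2^{s-1}$.
     - *Propose* the index $\sigma^{-1}(cW+\rho)$.
   - Verify the proposed indices and add them to $L$. Keep only the $k$ highest-ranked members of $L$.
3. Return $x_L$.

By (1), this data structure satisfies Definition 3.1.

## B. Running Time Analysis

### B.1. Running Time of Init

For fixed $s$, formula (1) evaluates a polynomial of degree less than $M$ at the $M$-th roots of unity $\omega^{-b}$. The coefficients $\gamma_t$ come from $M$ values of $g$ by one FFT. So a round's table can be obtained from its rows of $\Phi U$ in time
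$$O(pMd^2\log n).\tag{2}$$
One FFT per column of $U$ therefore completes Init in $O((n+m)d^2\log n)$ time. The rest of this subsection serves only to remove the logarithm, using the rank-one structure. Put $\lambda=\lceil\log\log n\rceil$ and $\Lambda=2^\lambda$.

**Lemma B.1.** *Let $N\ge\Lambda$ be a power of two, let $\alpha_u,\beta_u\in\mathbb C^d$ for $0\le u<N$, and put $\Gamma=(7/8)^\lambda N(d+\Lambda)^2$. Any one sum*
$$\Sigma_s=\sum_{u<N}e(u/2^s)\,\alpha_u\beta_u^\top$$
*can be computed in $O(\Gamma)$ time. All the sums with $1\le2^s\le N$ can be computed in $O(\lambda\Gamma)$ time.*

*Proof.* A sum of $\Lambda$ outer products is a $d\times\Lambda$ by $\Lambda\times d$ matrix product. Strassen's algorithm computes it in $O(\lceil d/\Lambda\rceil^27^\lambda)=O(\Gamma\Lambda/N)$ time. This proves the first claim, and we use it for the $\lambda$ largest values of $s$.

For $2^s\le N/\Lambda$, consider the class sums $\sum_{u\equiv\rho\ (\mathrm{mod}\ 2^s)}\alpha_u\beta_u^\top$. They form a binary tree in which each node is the sum of its two children. The $N/\Lambda$ leaves cost $O(\Gamma)$ in total. Traverse the tree depth first, adding $e(\rho/2^s)$ times each node to $\Sigma_s$. This costs a further $O(d^2N/\Lambda)=O(\Gamma)$. ∎

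**Lemma B.2.** *If $N:=n/M\ge\Lambda$, then one round's rows of $\Phi U$ can be computed in time*
$$O\big(nd\log n+\lambda(7/8)^\lambda n(d+\Lambda)^2+pMd^2\log n\big).$$

*Proof.* By FFT, find $P,Q\in\mathbb C^d[X]$ of degree less than $n$ with $P(\omega^{-\sigma j})=\omega^{aj}v_j$ and $Q(\omega^{-\sigma j})=v_j$. Let $c_f$ be the coefficient of $X^f$ in $PQ^\top\bmod(X^n-1)$. Fourier inversion gives
$$(FU)_{a+\sigma f}=n\,\mathrm{vec}(c_f).$$
Each required index $f=n/2^s+t$ lies in a block $\{iM,\dots,iM+M-1\}$ with $i\in\{1,2,4,\dots,N\}$, where $i$ is read modulo $N$. Indeed, either $n/2^s$ is such a multiple of $M$, or $f<2M$.

Write $P(X)=\tilde P(X,X^M)$ with $\deg_X\tilde P<M$, and likewise for $Q$. Expand
$$\tilde P\tilde Q^\top\equiv\sum_{i\in\mathbb Z_N}E_i(X)Y^i\pmod{Y^N-1},\qquad\deg E_i<2M .$$
For $0\le t<M$, substituting $Y=X^M$ gives
$$c_{iM+t}=[X^t]E_i+[X^{M+t}]E_{i-1}=[X^{M+t}]G_i,\qquad G_i:=X^ME_i+E_{i-1}.$$
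The polynomial $G_i$ has degree less than $4M$. It is the coefficient of $Y^i$ in $(X^M+Y)\tilde P\tilde Q^\top\bmod(Y^N-1)$. So, with $y_u=e(-u/N)$ and $2^s\le N$,
$$G_{N/2^s}(\xi)=\frac1N\sum_{u<N}e(u/2^s)\,(\xi^M+y_u)\,\tilde P(\xi,y_u)\,\tilde Q(\xi,y_u)^\top .$$

Let $\xi$ range over the $4M$-th roots of unity. Evaluate $\tilde P$ and $\tilde Q$ at all $4n$ points $(\xi,y_u)$ by FFT. Apply Lemma B.1 once for each $\xi$. Finally, interpolate the $\log N+1\le p$ polynomials $G_{N/2^s}$ by FFT. These three steps give the three stated terms. ∎

**Lemma B.3 (Running Time of Init).** *If $M_0\le n/\log^2n$ or $d\le n^{1/4}$, then Init takes $O(n(m+d^2))$ time. Otherwise all of $Uh$ can be computed from $V$ in $O(\epsilon^{-1}k\ell d^2)$ time.*

*Proof.* First suppose $M_0\le n/\log^2n$. Then $n/M_r\ge\log^2n\ge\Lambda$, so Lemma B.2 applies. Sum its cost and (2) over the $R\le\lambda+1$ rounds. The three terms are bounded as follows.

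- We have $Rnd\log n\le n(d^2+R^2\log^2n)=O(n(d^2+m))$. This uses $\log n\le\log(2k)\log(n/k)$ and $R^2\log(2k)=O(k)$.
- Since $R\lambda(7/8)^\lambda=O(1)$ and $\Lambda^2=O(\log^2n)=O(m)$, the second term totals $O(n(d^2+m))$.
- The third term totals $O(M_0d^2\log^2n)=O(nd^2)$.

Now suppose $M_0>n/\log^2n$, so that $m=\Omega(n/\log^2n)$. If $d\le n^{1/4}$, the plain FFT cost $O((n+m)d^2\log n)$ is $O(nm)$.

If instead $d>n^{1/4}$, reshape $h$ as a $d\times d$ matrix and multiply $V$ by it. Strassen's algorithm on blocks of side $2^{\lfloor(\log n)/4\rfloor}$ does this in $O(n^{0.96}d^2)$ time. The inner product of row $j$ of the result with $v_j$ is $x_j$. The total time is $O(n^{0.96}d^2)=O(M_0d^2)=O(\epsilon^{-1}k\ell d^2)$. ∎

All of these procedures use $O(nd+md^2)$ working space.

### B.2. Running Time of Update

**Lemma B.4.** *Update takes $O(md^2)$ time.*

*Proof.* Let $\Delta$ be the change in $U_i$. Add $\omega^{fi}\Delta$ to each stored row $(FU)_f$, add $\psi_{b,s}(i)\Delta$ to each $A(b,s)$, and overwrite $v_i$. There are $O(m)$ rows, each of length $d^2$. ∎

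### B.3. Running Time of Query

**Lemma B.5.** *Query takes $O(\epsilon^{-1}k\ell d^2+k\log n\log(n/k))$ time.*

*Proof.* Each cell needs $q+p\le2q$ readings and one verification. The products with $h$ therefore cost $O(qBd^2)$ in a round.

Group $L$ by the cell containing $\sigma j$. Each $j\in L$ is subtracted only from readings in its own cell and the two adjacent cells, so the subtractions cost $O(kq)$. Removing duplicates within cells and selecting the best $k$ indices costs $O(k+B)$.

The total over all rounds is $O(qB_0d^2+kqR)$, and $qB_0=O(\epsilon^{-1}k\ell)$. Finally, $R\le1+\log\ell$ and $\ell\le n/k$ give
$$qR=O(R\log n+R\sqrt\ell)=O(\log n\log(n/k)+\ell).\qquad∎$$

## C. Correctness Proof

This section uses the window only through the three properties in Lemma A.2.

### C.1. Correctness of Query in each round

**Lemma C.1.** *Fix the set $L$ at the start of a round, a set $H$, and an index $i\in H\setminus L$ with $x_i\ne0$. The probability that the round does not propose $i$ is at most*
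$$\frac{C_1}{B}\left(|H|+\frac{\|x_{\overline{H\cup L}}\|_2^2+n\eta^2\|x\|_2^2}{x_i^2}\right).$$

*Proof.* Let $u=\sigma i\bmod n$, and define the noise $\nu$ by
$$Z(b,s)=x_i\,\omega^{ai}\,g(u-b)\,e(u/2^s)+\nu(b,s).$$
Call a pair $(b,s)$ *relevant* if $b$ is a bin in the cell of $u$, and either $s=0$ or $|u-b|_\circ\le4w$. Relevance depends only on $\sigma$. There are at most $q+9p\le10q$ relevant pairs. Put
$$\mathcal N=\sum_{(b,s)\text{ relevant}}|\nu(b,s)|^2 .$$

*Step 1: if $\mathcal N\le x_i^2/100$, then $i$ is proposed.* In this case every relevant noise term has magnitude at most $0.1|x_i|$. The bin $w\lfloor u/w\rfloor$ lies in the cell of $u$, and by Lemma A.2(1) its reading at $s=0$ has magnitude at least $0.4|x_i|$. The chosen bin $b$ therefore has $|Z(b,0)|\ge0.4|x_i|$.

It follows that $|g(u-b)|\ge0.3$. By Lemma A.2(2), $|u-b|_\circ\le4w$, so $(b,s)$ is relevant for every $s$. Hence
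$$|Z(b,s)-e(u/2^s)Z(b,0)|\le0.2|x_i|,\qquad|Z(b,s)+e(u/2^s)Z(b,0)|\ge0.6|x_i| .$$
Suppose $\rho=u\bmod2^{s-1}$ before step $s$. Then $e(u/2^s)=\pm e(\rho/2^s)$, with the minus sign exactly when the next bit of $u$ is one. The comparison thus reads that bit correctly. By induction the final value is $\rho=u\bmod W$, and $i$ is proposed.

*Step 2: $\mathcal N$ is usually small.* Let $\Delta_j=|\sigma(j-i)|_\circ$. Call $\sigma$ *isolating* if $\Delta_j\ge2W$ for all $j\in H\setminus\{i\}$. By Lemma A.1, this fails with probability at most $8|H|/B$.

Fix an isolating $\sigma$ and a relevant pair. The characters $a\mapsto\omega^{aj}$ are orthonormal, so
$$\mathbb E_a|\nu(b,s)|^2=\sum_jx_j^2\,|g(\sigma j-b)|^2,$$
where $j\ne i$ runs over the indices that were not subtracted. By Lemma A.2(3), the terms with $|\sigma j-b|_\circ\ge W$ total at most $\eta^2\|x\|_2^2$. Every other term has $j\notin L$ and $\Delta_j<2W$, and therefore also $j\notin H$.

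Lemma A.2(2) gives two bounds for these remaining terms.

- The sum of $|g(\sigma j-b)|^2$ over all bins $b$ is at most $2(1+\sum_{t\ge1}t^{-2})\le6$.
- If $|u-b|_\circ\le4w$, then $|g(\sigma j-b)|\le\min\{1,8w/\Delta_j\}$. This is because $\Delta_j\ge8w$ implies $|\sigma j-b|_\circ\ge\Delta_j/2$.

Use the first bound for the pairs with $s=0$, and the second for the at most $9p$ other pairs. This gives
$$\mathbb E_a\,\mathcal N\le10q\eta^2\|x\|_2^2+\sum_{j\notin H\cup L}x_j^2\Big(6\cdot\mathbf 1[\Delta_j<2W]+9p\min\{1,8w/\Delta_j\}^2\Big).$$
Now average the right side over all $\sigma$. Lemma A.1 gives $\Pr[\Delta_j<2W]\le8/B$ and
$$\mathbb E\min\{1,8w/\Delta_j\}^2\le\int_0^1\Pr\big[\Delta_j\le8w/\sqrt t\,\big]\,dt\le\frac{64w}n=\frac{64}{qB}.$$
Since $p\le q\le n/B$, we obtain
$$\mathbb E\big[\mathcal N\cdot\mathbf 1[\sigma\text{ isolating}]\big]\le\frac{624}B\Big(\|x_{\overline{H\cup L}}\|_2^2+n\eta^2\|x\|_2^2\Big).$$
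Markov's inequality at the level $x_i^2/100$ completes the proof. ∎

### C.2. Correctness of Query

Let $T$ be the set of the $k$ highest-ranked indices of $x$, and put
$$\tau^2=\|x_{\overline T}\|_2^2+n\eta^2\|x\|_2^2 .$$

**Lemma C.2.** *With probability at least $9/10$, the final set $L$ satisfies $\|x_{T\setminus L}\|_2^2\le\epsilon\tau^2$.*

*Proof.* Once an index of $T$ is proposed, it enters $L$ and never leaves. For the analysis, we keep a set $H$ of pending indices, initially $T$. At the start of round $r$, we *abandon* every $i\in H$ with
$$x_i^2\le\frac{\epsilon\tau^2}{2^{r+1}k_r}$$
and remove it from $H$. At the end of the round, we remove the proposed indices from $H$. The round is *good* if then $|H|\le k_{r+1}$.

Condition on the rounds before $r$, and suppose they were all good. Each round $t\le r$ abandons at most $k_t$ indices. The total abandoned energy is therefore at most $\sum_t\epsilon\tau^2/2^{t+1}\le\epsilon\tau^2$.

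Every index outside $H\cup L$ is either abandoned or outside $T$. So the numerator in Lemma C.1 is at most $2\tau^2$, and each pending index is missed with probability at most
$$\frac{C_1}{B_r}\Big(k_r+\frac{2^{r+2}k_r}\epsilon\Big)\le\frac{5C_1}C\cdot\frac{4^rk_r}k .$$
There are at most $k_r$ pending indices, and $k_r^2/(kk_{r+1})=16\cdot8^{-r}$. By Markov's inequality, round $r$ fails to be good with probability at most
$$\frac{5C_1}C\cdot\frac{4^rk_r^2}{k\,k_{r+1}}=\frac{2^{-r}}{20}.$$
All rounds are thus good with probability at least $9/10$. In that case $|H|\le k_R<1$ at the end, so every index of $T\setminus L$ was abandoned. ∎

## D. Proof of Main Result

*Proof of Theorem 4.1.* If $M_0>n$, or in the last case of Lemma B.3, we store only $V$ and let $\Phi$ have no rows. A query then verifies every coordinate within the stated time and returns $x_T$.

Otherwise we use the data structure of Section A.4. It stores $V$ and $O(m)$ rows of length $d^2$, which gives the space bound. Lemmas B.3, B.4 and B.5 give the running times.

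Updates preserve the defining formula for $A$, so Lemma C.2 applies to the current $x=Uh$. The output $y=x_L$ is $k$-sparse. With probability at least $9/10$,
$$\|x-y\|_2^2\le\|x_{\overline T}\|_2^2+\|x_{T\setminus L}\|_2^2\le(1+\epsilon)\|x_{\overline T}\|_2^2+\delta^2\|x\|_2^2 .$$
Since $\|x_{\overline T}\|_2=\min_{k\text{-sparse }z}\|z-x\|_2$, taking square roots proves the theorem. ∎

## E. Exact Recovery

**Corollary E.1.** *Suppose that $k$ entries of $x$ have magnitude greater than $1$, the others have magnitude at most $1/n$, and $\delta\|x\|_2\le1$. Then Query returns the optimal $k$-sparse approximation $x_T$ with probability at least $9/10$.*

*Proof.* The cases that verify every coordinate are immediate. Otherwise $\tau^2\le2/n\le1$, so on the event of Lemma C.2 no entry of magnitude greater than $1$ is missing from $L$. Hence $L=T$. ∎

For polynomially bounded entries, $\delta=n^{-O(1)}$ suffices. The informal statement [1, Theorem 4.1] mentions neither $\delta$ nor a bound on the entries. That wording can also be met, if the table $A$ need not be a function of $\Phi U$.

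**Proposition E.2.** *Set the parameters with $\delta=1/2$. Store $V$ and $\Phi U$ as before, but build $A$ from the window $g=\mathbf 1_{\{0,\dots,w-1\}}$. All space and time bounds of Theorem 4.1 still hold. The error bound holds without the additive term, and Corollary E.1 holds without the condition on $\|x\|_2$.*

*Proof.* This window has the three properties of Lemma A.2 with $\eta=0$, which gives both accuracy claims. The costs of Update and Query are unchanged. It remains to build $A$.

If $M_0\le n/\log^2n$, then $w\ge n/M\ge\Lambda$. With $j=\sigma^{-1}(b+u)$, we have
$$A(b,s)=e(b/2^s)\sum_{u<w}e(u/2^s)\,\mathrm{vec}\big(\omega^{aj}v_jv_j^\top\big).$$
Apply Lemma B.1 to each bin with $N=w$. Its second claim covers $2^s\le w$, and its first covers the remaining $\log q=O(\lambda)$ values of $s$. A round costs $O(\lambda(7/8)^\lambda n(d+\Lambda)^2)$, and these costs were summed in Lemma B.3.

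Otherwise a table is needed only when $d\le n^{1/4}$ and $m=\Omega(n/\log^2n)$. Each index contributes to one bin per round, so direct summation costs $O(nd^2\log^2n)=O(nm)$. ∎

## F. Limitations

As in [1], we use exact arithmetic, and the success probability is per query for a sequence of operations fixed in advance. Running $t$ independent copies and keeping the best $k$ of their verified coordinates lowers the failure probability to $10^{-t}$. The constants have not been optimized.

Within Definition 3.1, the term $\delta\|Uh\|_2$ remains, as it does in the formal theorem of [1]. Proposition E.2 removes it only by using a table outside that definition.
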